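\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\problembox}[2]{%
  \begin{center}\fbox{\parbox{0.95\columnwidth}{%
  {\centering\scshape #1\par}\smallskip #2}}\end{center}}

\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dH}{d_{\mathrm{H}}}

\begin{document}

\title{A Single-Call Proof of the NP-Hardness of\\ Blind Detection of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textsc{Minimum Distance Code Detection} problem asks which of $\ell$ given binary linear codes of equal dimension has the smallest total distance from $N$ observed words. Balatsoukas-Stimming and Filos-Ratsikas proved that it is NP-hard for a constant number of candidates by means of an adaptive search through nested subcodes. We give a simpler proof, which writes down one instance and computes two distances. It covers every fixed $\ell\geq 2$ and $N\geq 1$ at once. With other parameters, the same instance shows that, for the same $\ell$ and $N$, maximum likelihood code detection is NP-hard over the binary symmetric channel with any fixed crossover probability in $(0,\frac12)$.
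\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter that adapts to the state of its channel may switch between several error-correcting codes, and the receiver is not always told which one is in use. The receiver must then pick the code from a short list of candidates by looking only at noisy codewords. This task is known as blind code detection.

Detection methods have been developed for particular families, such as LDPC codes~\cite{Xia2014} and polar codes~\cite{Condo2017}, as well as for arbitrary linear codes (see~\cite{Singh2026} and its references). On the side of complexity, Valembois~\cite{Valembois2001} considered the setting in which all linear codes of a given dimension are candidates. Balatsoukas-Stimming and Filos-Ratsikas~\cite{BF2019} proved that \textsc{Minimum Distance Code Detection} is NP-hard for a constant number $\ell$ of candidates, and theirs is the only earlier proof that we know of. They cover a code by three subcodes of codimension one, ask the detector which subcode is closest to the received word, and recurse, maintaining the invariant that a nearest codeword survives. This settles $\ell=3$ with one observation. They deduce the case $\ell=2$ by a further reduction and outline an extension to $\ell>3$ distinct codes.

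\subsubsection*{Contributions}
After fixing notation in Section~\ref{sec:background}, we prove the theorem of~\cite{BF2019} in Section~\ref{sec:mdcd} with one call to the detector. The proof needs no covering lemma, no recursion, and no case distinction on $\ell$. Its only outside ingredient is the one used in~\cite{BF2019}, namely the NP-hardness of decoding~\cite{Berlekamp1978}. In Section~\ref{sec:mlcd}, which is not needed for that proof, we apply the same construction to maximum likelihood detection. The complexity of that problem and the case of a given number $N>1$ of observations were left open in~\cite[Sec.~V]{BF2019}. Section~\ref{sec:open} lists questions that our argument does not answer.

The devices that we combine are familiar. Appending the received word to a generator matrix is a standard step in decoding algorithms (e.g.,~\cite{Canteaut1998}), and repeating coordinates to scale distances is standard in hardness proofs (e.g.,~\cite{Arora1997}). Turning a threshold question into a comparison with an instance of known optimum is folklore; see~\cite{Spakowski2000} for the complexity of such comparison problems. Candidates whose generator matrices differ in a single row already appear in~\cite{BF2019}.

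\section{Code Detection Background}\label{sec:background}
We recall the notation and the two detection problems of~\cite{BF2019}.

\subsection{Binary Linear Codes}
A binary linear code $C$ of length $n$ and dimension $k$ is the row span over $\mathbb{F}_2$ of a $k\times n$ \emph{generator matrix} $\bG$ of rank $k$. We write $\dH$ for the Hamming distance and set
\begin{align}
  d(\bx,C)=\min_{\bc\in C}\dH(\bx,\bc).
\end{align}
The symbols $\zero$, $\one$, and $\be_j$ stand for an all-zero block, the all-one row vector, and the $j$-th unit row vector.

\subsection{Minimum Distance \& Maximum Likelihood Detection}
Our main subject is the following problem.

\problembox{Minimum Distance Code Detection (MDCD)}{%
\textbf{Input:} Generator matrices for a set $\cC$ of binary linear codes of equal length and equal dimension, and binary words $\bx_1,\ldots,\bx_N$ of that length.

\smallskip
\textbf{Output:} A generator matrix of any code $D\in\cC$ that minimizes $\sum_{i=1}^N d(\bx_i,D)$.}

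For a binary symmetric channel with crossover probability $p\in(0,\frac12)$, put $\alpha=p/(1-p)$ and
\begin{align}
  f(\bx,D)=\sum_{\bc\in D}\alpha^{\dH(\bx,\bc)}. \label{eq:f}
\end{align}
\textsc{Maximum Likelihood Code Detection} (MLCD)~\cite{Valembois2001,BF2019} has the same input as MDCD and asks for any $D\in\cC$ that maximizes $\prod_{i=1}^N f(\bx_i,D)$.

\section{The MDCD Problem for $|\cC|=\ell$}\label{sec:mdcd}
As in~\cite{BF2019}, the number $\ell$ of candidates is a constant, the candidates themselves are part of the input, and NP-hardness refers to polynomial-time Turing reductions~\cite[Chapter~5]{Garey1979}. For $\ell=1$ there is nothing to decide.

\begin{theorem}\label{thm:mdcd}
For every fixed $\ell\geq2$ and $N\geq1$, the MDCD problem with $\ell$ distinct candidate codes and $N$ observations is NP-hard. A single oracle call suffices for the reduction.
\end{theorem}

We start from the decision form of decoding, which is NP-complete~\cite{Berlekamp1978}.\footnote{The statement in~\cite{Berlekamp1978} is that, given a binary matrix $\bH$, a vector $\mathbf{s}$, and an integer $w\geq 0$, it is NP-complete to decide whether $\bz\bH^T=\mathbf{s}$ has a solution $\bz$ of weight at most $w$. Gaussian elimination either shows that there is no solution at all or expresses the solution set as $\by+C$, whose least weight is $d(\by,C)$. A threshold $w>n$ can be replaced by $n$.}

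\problembox{Minimum Distance Decoding (MDD)}{%
\textbf{Input:} A $k\times n$ generator matrix $\bG$ of a code $C$, a word $\by\in\mathbb{F}_2^n$, and an integer $0\leq w\leq n$.

\smallskip
\textbf{Question:} Is $d(\by,C)\leq w$?}

The idea is to let a scaled copy of $C$ compete against decoys whose distance from the observation is known in advance. Let $r\geq1$ and $m\geq\ell$ be integers, and let a bar denote $r$ copies placed side by side, as in $\bar{\by}=[\,\by\;\cdots\;\by\,]$. We append $m$ further coordinates, called the \emph{tail}, and define
\begin{align}
  \bx=\begin{bmatrix}\bar{\by}&\one\end{bmatrix},\quad
  \bG_1=\begin{bmatrix}\bar{\bG}&\zero\\ \zero&\one\end{bmatrix},\quad
  \bG_j=\begin{bmatrix}\bar{\bG}&\zero\\ \bar{\by}&\be_j\end{bmatrix}
  \label{eq:instance}
\end{align}
for $j=2,\ldots,\ell$. Let $C_1,\ldots,C_\ell$ be the row spans of these matrices.

\begin{lemma}\label{lem:distances}
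The codes $C_1,\ldots,C_\ell$ are distinct and have dimension $k+1$. Moreover, for $j=2,\ldots,\ell$,
\begin{align}
  d(\bx,C_1)=r\,d(\by,C),\qquad d(\bx,C_j)=m-1.
\end{align}
\end{lemma}
\begin{IEEEproof}
In each matrix, the first $k$ rows are independent and have zero tail, while the last row has a nonzero tail. Hence the rank is $k+1$. The codes are distinct because the only nonzero tail is $\one$ in $C_1$ and $\be_j$ in $C_j$, and $m\geq2$.

The words of $C_1$ are $[\,\bar{\bc}\;\;\one\,]$ and $[\,\bar{\bc}\;\;\zero\,]$ with $\bc\in C$. Their distances from $\bx$ are $r\,\dH(\by,\bc)$ and $r\,\dH(\by,\bc)+m$, which gives the first equality. Every word of $C_j$ has at most one $1$ in its tail, so its distance from $\bx$ is at least $m-1$. The last row of $\bG_j$ attains this value.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mdcd}]
Take $r=\ell$ and $m=\ell(w+1)$, and let all $N$ observations equal $\bx$. The codes have length at most $\ell(2n+1)$, so the instance is built in polynomial time. By Lemma~\ref{lem:distances}, $d(\bx,C_1)=\ell\,d(\by,C)$, while every other candidate is at distance $m-1$ from $\bx$. Since $\ell\geq2$,
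\begin{align}
  \ell w<m-1<\ell(w+1).
\end{align}
Thus $C_1$ is the unique minimizer if $d(\by,C)\leq w$, and it is not a minimizer if $d(\by,C)\geq w+1$. However ties are broken, the detector returns $C_1$ if and only if the answer to the MDD instance is ``yes.''
\end{IEEEproof}

The theorem also holds if the observations must be pairwise distinct. If $k\geq N$, let $\bx_i$ be $\bx$ plus the $i$-th row of $[\,\bar{\bG}\;\;\zero\,]$. That row lies in every candidate, so adding it permutes each candidate and leaves both $d(\bx,C_j)$ and $f(\bx,C_j)$ unchanged. If $k<N$, then $C$ has fewer than $2^N$ words and the MDD instance can be solved by enumeration.

\section{The MLCD Problem for $|\cC|=\ell$}\label{sec:mlcd}
The most likely candidate need not be the closest one~\cite[Sec.~V-A]{BF2019}. However, the two criteria rank a pair of candidates in the same way once their distances differ by enough, and in~\eqref{eq:instance} we control that difference.

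\begin{theorem}\label{thm:mlcd}
For every fixed $p\in(0,\frac12)$, $\ell\geq2$, and $N\geq1$, the MLCD problem with $\ell$ distinct candidate codes and $N$ observations is NP-hard. A single oracle call suffices for the reduction.
\end{theorem}
\begin{IEEEproof}
Since $0<\alpha<1$, there is a positive integer $a$, depending only on $p$, with $\alpha^a\leq\frac12$. Given an MDD instance, put $s=a(k+2)+\ell$ and use~\eqref{eq:instance} with $r=2s$ and $m=(2w+1)s+1$. The codes have length $O(n^2)$. Let all observations equal $\bx$, so that the objective is $f(\bx,D)^N$. For $j\geq2$, Lemma~\ref{lem:distances} gives
\begin{align}
  d(\bx,C_1)-d(\bx,C_j)=s\,\bigl(2d(\by,C)-2w-1\bigr),
\end{align}
which is at most $-s$ if $d(\by,C)\leq w$ and at least $s$ otherwise.

For a candidate $D$, the sum~\eqref{eq:f} has $2^{k+1}$ positive terms, the largest of which is $\alpha^{d(\bx,D)}$. If two candidates satisfy $d(\bx,D')\geq d(\bx,D)+s$, it follows that
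\begin{align}
  f(\bx,D')\leq 2^{k+1}\alpha^{s}\alpha^{d(\bx,D)}\leq\tfrac12 f(\bx,D).
\end{align}
Hence $C_1$ is the unique maximizer if $d(\by,C)\leq w$, and it is not a maximizer otherwise.
\end{IEEEproof}

\section{Open Problems}\label{sec:open}
Both theorems are worst-case statements about arbitrary binary linear codes. We point out two things that they do not address.

\subsection{Structured Candidate Codes}
The construction~\eqref{eq:instance} need not preserve membership in a family such as the LDPC or polar codes. It therefore does not settle the question of~\cite[Sec.~V-B]{BF2019} about detection within such families.

\subsection{Typical Observations}
Our observations are chosen by the reduction. The proofs say nothing about the average cost of detection when the observations are independent channel outputs of random codewords from one candidate.

\section{Conclusion}
For every fixed number $\ell\geq2$ of candidates and $N\geq1$ of observations, the NP-hardness of the MDCD problem follows from one comparison between a repeated code and decoys at a known distance. Increasing the number of repetitions gives the same conclusion for the MLCD problem at every fixed crossover probability in $(0,\frac12)$.

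\end{document}
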